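# The Price of False-Name-Proofness in Strategic Diffusion with Proportional Referral Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Referral mechanisms are usually judged by axioms, although their purpose is to collect effort. We determine how much a false-name-proof mechanism must be prepared to pay, per unit of effort, to collect a fraction $\alpha<1$ of a network's effort in equilibrium. Players move in sequence, their efforts lie in $[1,H]$, and spreading the word costs a player less than 1 per unit of his own effort. Without false names, a budget of 1 collects everything.

When the players know the network, a sequence of *milestone contests* with budget $1/(1-\alpha)$ collects $\alpha$ in every pure subgame-perfect equilibrium of every directed network. This budget is optimal as $H\to\infty$. Mechanisms that obey the customary subgraph constraint guarantee no positive fraction below a threshold of $\frac12\log_2H+O(1)$, and an *entropy mechanism* attains the threshold. On forests where each player sees only his referral chain and $r$ levels of his own subtree, the least budget in ex post equilibrium is $\Theta(H/r+\log H)$ for fixed $\alpha$. For $r=1$ it is exactly $(H+1)/2$.

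## Introduction

In strategic diffusion, a principal pays people to perform a task and to bring in others who will perform it too. Referral rewards can mobilize large crowds quickly (Pickard et al. 2011). They also invite *false-name attacks*. If Alice earns a bonus for recruiting Bob, she can divide her own work between two accounts and let one recruit the other.

Many mechanisms make such attacks unprofitable (Douceur and Moscibroda 2007; Emek et al. 2011; Drucker and Fleischer 2012). Lv and Moscibroda (2013) allow arbitrary contributions under a budget linear in their sum. Zheng et al. (2024) obtain partial protection on general networks with a fixed budget. These works ask whether a referral is rewarded, and treat referring as free. Once it has a cost, the size of the reward matters. If the last referral in a chain does not pay for itself, the previous one becomes the last, and the whole chain may unravel. Budgets have been studied together with equilibrium behavior when the goal is to find one answer or authorize one transaction (Babaioff et al. 2012; Chen et al. 2013). We know of no such analysis for aggregated effort.

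Our starting point is the work of Shen, Feng, and Lopes (2019). They take aggregated effort as the objective, fold the cost of diffusion into a player's cost per unit of effort, and propose contests as a defense against manipulation. Their multi-winner contests (MWC) mechanism obeys the *subgraph constraint*: a player's reward depends only on himself and his successors. Their evidence on effort comes from simulation, and we show below that the MWC mechanism is not false-name-proof as stated. Two questions therefore remain. How much effort can a false-name-proof mechanism collect? Do contests help?

We answer both in a sequential version of their model, in which each recruit is credited to his earliest referrer. Efforts lie in $[1,H]$, and the unit of money is the bound on diffusion cost per unit of effort. The table gives the least budget per unit of effort that guarantees a fixed fraction $\alpha\in(0,1)$.

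| Setting | Least budget |
|---|---|
| False names are impossible | $1$ |
| Players know the network | tends to $1/(1-\alpha)$ as $H\to\infty$ |
| The same, under the subgraph constraint | $\Theta(\log H)$ |
| Players see their referral chain and own subtree | $\Theta(\log H)$ |
| Players see their chain and $r$ levels of their subtree | $\Theta(H/r+\log H)$ |
| Players see their chain and direct successors | $(H+1)/2$ |

The last three rows concern ex post equilibria on forests and allow arbitrary reward rules. No bound depends on the number of players.

Contests thus do help informed players, provided that they are held across the whole campaign. For $H=1024$ and budget 4, our contests collect three quarters of the effort in every network. With that budget, every false-name-proof subgraph-constrained mechanism collects an arbitrarily small fraction on some path.

Two ingredients come from earlier work. Making contributors pivotal for a threshold is the principle of provision-point mechanisms (Bagnoli and Lipman 1989; Erev and Rapoport 1990), which Chandra, Gujar, and Narahari (2017) combined with referrals for a single known target. The telescoping form of our entropy mechanism is that of the Pachira lottery tree (Douceur and Moscibroda 2007). Our contributions are the milestone scheme, the choice of potential, the equilibrium guarantees and the matching lower bounds.

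## Strategic Diffusion with Costly Referrals

This section defines the diffusion game, the mechanisms and the attacks. It ends with the budgets that we want to determine.

### Preliminaries

A *network* is a finite directed graph on a set $V$ of players, with a list of *seeds* from which everyone is reachable. Player $v$ has a task effort $t_v\in[1,H]$, where $H\ge2$ is an integer, and a diffusion cost coefficient $c_v\in[0,1)$. We write $t(X)=\sum_{v\in X}t_v$.

The seeds initially form a queue. The player $v$ at its head *joins*: he leaves the queue, exerts $t_v$, and either *spreads* or stays *silent*. If he spreads, his out-neighbors who have never been in the queue are appended to it in a fixed order. They are his *recruits*, and he is their *sponsor*. The game ends when the queue is empty.

The principal sees only the *record*, which consists of the forest of sponsorships, the efforts and the order of joining. In a record, $T$ is the total effort, $T_v$ is the total effort in the subtree rooted at $v$, and $a_v$ is the total effort of those who joined before $v$.

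### Reward Mechanisms

Following Shen, Feng, and Lopes, the principal pays a task reward $\mu t_v$ and a diffusion reward $\pi_d(v)\ge0$. Effort costs $\delta_v\le\mu$ per unit, and spreading raises this coefficient by $c_v$. A player who joins has utility

$$U(v)=(\mu-\delta_v)t_v+\pi_d(v)-c_vt_v\cdot\mathbf 1[v\text{ spreads}].$$

**Definition 1 (Mechanism).** A *mechanism* assigns nonnegative diffusion rewards to the players of every record, without regard to their names. It has *budget* $B$ if $\sum_v\pi_d(v)\le BT$ in every record. It is *subgraph-constrained* if $\pi_d(v)$ depends only on the subtree rooted at $v$ and its efforts.

The mechanism is fixed before play. It may depend on $H$ but not on the network. Lotteries drawn after play are covered by taking expected rewards.

### False-Name Attacks

**Definition 2 (False-Name-Proofness).** An *attack* at $v$ turns a record into another record by replacing $v$ with a nonempty set $R$ of replicas such that:

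- each replica has effort at least 1, and $t(R)\le t_v$;
- each replica is sponsored by another replica or inherits the sponsor of $v$ (none, if $v$ is a seed);
- each recruit of $v$ is sponsored by a replica;
- everyone who joined before $v$ joins before all replicas.

All other efforts, sponsorships and relative positions in the order are unchanged. A mechanism is *false-name-proof* if $\sum_{u\in R}\pi_d(u)$ after an attack never exceeds $\pi_d(v)$ before it.

This covers chains, parallel replicas and their combinations, as well as withholding or delaying effort. As is usual, the other players' actions are held fixed. Our lower bounds use only chains with $t(R)=t_v$ and no delay.

**Example.** On a tree, the MWC mechanism (Shen, Feng, and Lopes 2019, Equations 2 and 3) pays a non-seed $v$ the amount

$$\phi\,(T_v-t_v)\frac{b_v^\sigma}{\sum_u b_u^\sigma},\qquad\text{where } b_v=\eta t_v^2+t_v\sum_{u\ne v}\lambda^{\mathrm{dist}(v,u)}t_u .$$

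Both sums run over the subtree of $v$, and all parameters are positive. A player of effort 4 whose only successor has effort 1 receives less than $\phi$. Let him split into a chain of two replicas of effort 2. The upper replica has the largest of three credits and a pool of $3\phi$, so it alone receives at least $\phi$. The attack is profitable for all parameter values.

### Solution Concepts

We first let the network, efforts and costs be common knowledge among the players, who also observe earlier moves. An *equilibrium* is a pure subgame-perfect equilibrium. One exists by backward induction.

**Definition 3 (Guarantee).** A mechanism *collects* $\alpha$ if $T\ge\alpha\,t(V)$ in every equilibrium of every network.

To model limited knowledge, we consider networks that are forests rooted at the seeds. For $r\in\{1,2,\dots,\infty\}$, the *$r$-view* of a player has two parts. One is the sequence of his predecessors' efforts. The other is his subtree in the network, cut off at distance $r$, with its efforts and costs.

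An *$r$-local rule* maps $r$-views to actions. It is an *ex post equilibrium* if it induces an equilibrium in every forest. Players who follow it need no beliefs about what they cannot see (cf. Bergemann and Morris 2005).

**Definition 4 (Local Budget).** $B_r(\alpha,H)$ is the infimum of the budgets of false-name-proof mechanisms that have an $r$-local ex post equilibrium with $T\ge\alpha\,t(V)$ in every forest.

Without false-name-proofness, paying $t_v$ to each player who has a recruit collects everything with budget 1, using only 1-views. Long paths of unit players with costs near 1 show that no smaller budget guarantees a positive fraction. Each budget below is therefore also the factor by which false names raise the cost of diffusion.

## The Milestone Contests Mechanism

Fix $\alpha\in(0,1)$, and call the numbers $M_j=\alpha^{-j}$, $j\in\mathbb Z$, *milestones*. Each milestone is a multi-winner race. If the total effort reaches $M_j$, a prize of $M_j$ is divided equally over the first $M_j$ units of effort. Thus

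$$\pi_d(v)=\sum_{j:\,M_j\le T}\min\{t_v,\;(M_j-a_v)^+\}.\tag{1}$$

The mechanism ignores who referred whom, so a forged referral earns nothing. A player spreads when his silence would put a milestone out of reach. Early players are paid many times, but the prizes form a geometric series and their sum is affordable.

**Theorem 1 (Milestone Contests).** *For every $H$, mechanism (1) is false-name-proof, has budget $1/(1-\alpha)$, and collects $\alpha$.*

No use of the referral structure improves this budget for large $H$. A lone player can forge any small cascade, so he must be paid everything that the cascade would have earned. These payments accumulate as his effort grows.

**Theorem 2 (Optimality).** *Let $0<\alpha<1$ and $\sqrt H\le\alpha(H-1)$. Suppose a false-name-proof mechanism with budget $B$ has, on every path, at least one equilibrium with $T\ge\alpha\,t(V)$. Then*

$$B\ge\frac{1}{1-\alpha+H^{-1/2}}\left(1-\frac{\sqrt H}{\alpha(H-1)}\right).$$

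*Hence the least budget of a false-name-proof mechanism that collects $\alpha$ tends to $1/(1-\alpha)$ as $H\to\infty$.*

## The Entropy Mechanism

Milestone contests require players to know whether they are pivotal. We now give a mechanism under which a player in a forest needs to know only his own subtree. We then show that its larger budget cannot be avoided.

### Diffusion Rewards

A *potential* is a convex nondecreasing function $g$ on $[0,\infty)$ with $g(0)=0$. It defines the mechanism

$$\pi_d(v)=g(T_v)-\sum_{u\text{ recruit of }v}g(T_u).\tag{2}$$

Let

$$h(z)=(1+z)\ln(1+z)-z\ln z .$$

This function is increasing and concave, with $h(0)=0$ and $h(1)=2\ln2$. The *entropy mechanism* is (2) with the potential $g_\alpha$ that vanishes on $[0,1]$, equals

$$g_\alpha(x)=\frac{x\ln x}{h(1-\alpha)}\qquad\text{for }1\le x\le 2H,$$

and continues along its tangent beyond $2H$. When $T_v\le2H$, a player's gain over silence is proportional to $T_v$ times the Shannon entropy of the division of $T_v$ among himself and his recruits' subtrees.

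**Theorem 3 (Entropy Mechanism).** *For $0<\alpha<1$, the entropy mechanism is false-name-proof and subgraph-constrained, and it pays a positive diffusion reward to every player who has a recruit. It has budget $(1+\ln 2H)/h(1-\alpha)$ and collects $\alpha$.*

### The Subgraph Constraint

To keep a long chain of equal players from unraveling, a subgraph-constrained mechanism must reward a player of effort $x$ for recruiting one equal. A player of effort $2x$ can forge that pair. The pay per unit of effort must therefore rise at every doubling.

**Theorem 4 (Subgraph Constraint).** *Let $0<\alpha<1$ and $z=\min\{1,(1-\alpha)/\alpha\}$. Suppose a false-name-proof subgraph-constrained mechanism with budget $B$ has, on every path, at least one equilibrium with $T\ge\alpha\,t(V)$. Then*

$$B\ge\frac1{h(z)}\ln\frac{zH}{1+z}.$$

*In particular, no false-name-proof subgraph-constrained mechanism collects a positive fraction if $B<\frac12\log_2H-\frac12$, whereas an entropy mechanism does if $B\ge\frac12\log_2H+\frac54$.*

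By concavity of $h$, the coefficients of $\ln H$ in Theorems 3 and 4 differ by a factor of at most $\min\{1/\alpha,1/(1-\alpha)\}$. This factor never exceeds 2, and it tends to 1 as $\alpha\to0$ or $\alpha\to1$.

### Limited Knowledge

Dropping the subgraph constraint does not remove the logarithm when players have only local views. A shorter horizon costs more still, because a player must then be paid to recruit anyone who might lead to a large hidden population.

**Theorem 5 (Limited Knowledge).** *Let $0<\alpha<1$ and $m=\min\{\alpha,1-\alpha\}$.*

*(a) For an unlimited horizon,*
$$\frac{\ln(mH)}{h((1-\alpha)/\alpha)}\le B_\infty(\alpha,H)\le\frac{1+\ln2H}{h(1-\alpha)}.$$

*(b) For every finite $r$,*
$$\max\Big\{\frac H{4r}-\frac12,\;B_\infty(\alpha,H)\Big\}\le B_r(\alpha,H)\le\frac{H+r}{\alpha r}+\frac{1+\ln2H}{h(1-\alpha)}.$$
*Thus $B_r=\Theta(H/r+\log H)$ for fixed $\alpha$ and large $H$, uniformly in $r$.*

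*(c) $B_1(\alpha,H)=(H+1)/2$.*

The optimal mechanism in (c) pays an amount quadratic in a player's own effort. Shen, Feng, and Lopes use a quadratic term in their virtual credits for the same purpose of discouraging splits.

## Conclusion

With proportional referral costs, the price of false-name-proofness depends on what the players know. It is linear in the range of efforts when they see one step ahead, logarithmic when they see their own subtree, and constant when they know the network. In the last case multi-winner contests are asymptotically optimal, and the subgraph constraint alone costs a logarithmic factor.

Three questions remain open. The first is the exact coefficient of $\ln H$ for intermediate $\alpha$. The second is whether a small amount of global information, such as a public running total, lets otherwise local players escape the logarithm; Theorem 5 does not cover such signals. The third is how much can be gained in expectation by drawing the mechanism at random and announcing it before play, which our lower bounds also do not cover.

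## Appendix

### Proof of Theorem 1

Let $v$ occupy the interval $(a_v,a_v+t_v]$. These intervals partition $(0,T]$, and each milestone $M_j\le T$ pays $v$ the length of his part of $(0,M_j]$. The total payment is

$$\sum_{M_j\le T}M_j\le \frac{T}{1-\alpha}.$$

An attack at $v$ does not increase $T$. The replicas occupy disjoint intervals in $(a_v,\infty)$ of total length at most $t_v$. Their part of $(0,M_j]$ therefore has length at most $\min\{t_v,(M_j-a_v)^+\}$. This proves false-name-proofness.

Now fix an equilibrium. At any history, let $P$ be the total effort that would result if all remaining players spread. Let $M$ be the largest milestone not exceeding $P$. We show by backward induction that equilibrium play from this history ends with $T\ge M$.

At a terminal history, $T=P$. Otherwise let $v$ be the mover. Spreading leaves $P$ unchanged, so by induction it leads to $T\ge M$. Silence changes $P$ to some $P^-\le P$. If $P^-\ge M$, induction again gives $T\ge M$.

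Suppose that $P^-<M$. Then silence misses $M$, and $a_v+t_v\le P^-<M$. Spreading reaches every milestone that silence reaches, with the same shares for $v$. It also reaches $M$, which pays him $t_v>c_vt_v$. So he spreads, and the induction is complete.

At the initial history $P=t(V)$, and hence $M>\alpha\,t(V)$. ∎

### Proof of Theorem 2

Let $F(x)$ be the diffusion reward in the record consisting of one player of effort $x$, so that $0\le F(x)\le Bx$. Fix $c\in(0,1)$ and put $\theta=1-\alpha+H^{-1/2}$.

Take $x\in[\sqrt H,\alpha(H-1)]$ and $n=\lfloor x(1-\alpha)/\alpha\rfloor+1$. Then

$$x/\alpha<x+n\le x/\alpha+1\le H.$$

Consider a path with a seed of effort $x$ followed by $n$ players of effort 1, all with cost coefficient $c$. In the assumed equilibrium $T>x$. So $k$ unit players join, for some $1\le k\le n$.

The seed would receive $F(x)$ by staying silent, so his reward is at least $F(x)+cx$. The first $k-1$ unit players spread, so each receives at least $c$. A lone player of effort $x+k$ can forge this record. Hence

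$$F(x+k)\ge F(x)+c(x+k-1).$$

From $k-1\le x(1-\alpha)/\alpha$ we get $k-1\le(1-\alpha)(x+k-1)$. Also $1\le H^{-1/2}(x+k-1)$. Adding these gives $k\le\theta(x+k-1)$, and so

$$F(x+k)\ge F(x)+ck/\theta .$$

Start at $x=\sqrt H$ and repeat this step until the effort first exceeds $\alpha(H-1)$, at some $y\le H$. Then

$$By\ge F(y)\ge c\,(y-\sqrt H)/\theta.$$

Divide by $y$, use $y>\alpha(H-1)$, and let $c\to1$. The limit statement follows together with Theorem 1. ∎

### Proof of Theorem 3

For a potential $g$, put $\Delta_g(t,D)=g(t+D)-g(t)-g(D)$. Convexity and $g(0)=0$ imply that $g$ is superadditive, and that $\Delta_g$ is nonnegative and nondecreasing in $D$.

**Lemma 1.** *If the slope of a potential $g$ is at most $B$, then (2) is a false-name-proof, subgraph-constrained mechanism with budget $B$. A player without recruits receives $g(t_v)$. A player whose successors have total effort $D$ receives at least $g(t_v)+\Delta_g(t_v,D)$.*

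*Proof.* Superadditivity gives $\pi_d(v)\ge g(t_v+D)-g(D)$, with equality when $D=0$. This proves the last two claims and nonnegativity. The subgraph constraint is immediate. The rewards telescope to the sum of $g(T_s)$ over the seeds $s$, which is at most $BT$.

After an attack at $v$, let $S_1,\dots,S_k$ be the subtree totals of the replicas that are not sponsored by replicas. These subtrees are disjoint, so $\sum_i S_i\le T_v$. The subtrees of the recruits $u$ of $v$ are unchanged. The replicas' rewards therefore telescope to

$$\sum_ig(S_i)-\sum_ug(T_u)\le g(T_v)-\sum_ug(T_u).\qquad∎$$

In a general network, players compete for recruits. We handle this by counting only the players that a group alone can reach.

At a history, let $Q$ be the queue and $Z$ the set of players who have never been in it. A *fresh path* is a directed path all of whose vertices after the first lie in $Z$. For $A\subseteq Q$, let $X(A)$ consist of $A$ and the players of $Z$ who can be reached by a fresh path from $A$ but by none from $Q\setminus A$.

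**Lemma 2.** *Suppose that $\Delta_g(t,D)\ge t$ whenever $t\in[1,H]$ and $D\ge\max\{1,(1-\alpha)t\}$. Then in every equilibrium of (2), play from any history satisfies*

$$\sum_{u\in A}T_u\ge\alpha\,t(X(A))\quad\text{for all }A\subseteq Q .$$

*In particular, the mechanism collects $\alpha$.*

*Proof.* We use backward induction, the claim being trivial when $Q$ is empty. Let $v$ be the mover and $C$ the set of his out-neighbors in $Z$. Write $X^+$ and $X^-$ for the operator $X$ after he spreads and after he stays silent. We need three inclusions.

1. *If $v\notin A$, then $X(A)\subseteq X^+(A)\cap X^-(A)$.* A fresh path from $A$ to a player of $X(A)$ avoids $C$, since otherwise $v$ could reach that player. It therefore remains fresh after either action. The rest of the new queue can reach only players that $Q\setminus A$ could reach before.

2. *If $v\in A$, then $X(A)\setminus\{v\}\subseteq X^+((A\setminus\{v\})\cup C)$.* A fresh path from $A$ that meets $C$ can be restarted at its last vertex in $C$. One that avoids $C$ starts in $A\setminus\{v\}$. The rest of the queue is still $Q\setminus A$.

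3. *If $v\in A$, then $X(A)\subseteq X^-(A\setminus\{v\})\cup X(\{v\})$.* A player of $X(A)\cap Z$ is reachable either from $A\setminus\{v\}$ or from $v$ alone.

If $v\notin A$, the claim follows from inclusion 1 and induction. If $v\in A$ and he spreads, then $T_v=t_v+\sum_{u\in C}T_u$, and the claim follows from inclusion 2 and induction.

Suppose that $v\in A$ stays silent. Let $D$ be the total effort of his successors had he spread, with equilibrium play afterwards. Inclusion 2 for the set $\{v\}$ and induction give

$$D\ge\alpha\,\big(t(X(\{v\}))-t_v\big).$$

Silence is optimal and $c_v<1$, so Lemma 1 gives $\Delta_g(t_v,D)<t_v$. Hence $D<\max\{1,(1-\alpha)t_v\}$. Since $D=0$ or $D\ge1$, it follows that $D<(1-\alpha)t_v$. Therefore

$$\alpha\,t(X(\{v\}))\le\alpha t_v+D\le t_v=T_v .$$

Add the inductive bound for $A\setminus\{v\}$ and use inclusion 3. This completes the induction.

At the initial history, $X(Q)=V$ and $\sum_{u\in Q}T_u=T$. ∎

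We apply the lemmas to $g_\alpha$, which is a potential with largest slope $(1+\ln2H)/h(1-\alpha)$. For $1\le d\le t\le H$, direct calculation gives

$$\Delta_{g_\alpha}(t,d)=t\,\frac{h(d/t)}{h(1-\alpha)} .$$

Taking $d=1$ shows that a player with a recruit has a positive reward. Taking $d=\max\{1,(1-\alpha)t\}$ gives $\Delta_{g_\alpha}(t,d)\ge t$. Since $\Delta_{g_\alpha}$ is nondecreasing in its second argument, the hypothesis of Lemma 2 holds. ∎

### Proof of Theorem 4

We use the standard entropy solution of a divide-and-conquer recurrence.

**Lemma 3.** *Let $c,y>0$. Let $f:[1,H]\to[0,\infty)$ satisfy*

$$f((1+y)x)\ge f(x)+f(yx)+cx\tag{3}$$

*whenever $x\ge1$, $yx\ge1$ and $(1+y)x\le H$. Put $p=\min\{1,y\}/(1+y)$. Then $f(t)\ge c\,t\ln(pt)/h(y)$ for all $t\in[1,H]$.*

*Proof.* We use induction on $\lfloor t\rfloor$. If $pt<1$, the bound is negative. Otherwise put $x=t/(1+y)$. Both $x$ and $yx$ lie in $[1,t-1]$, so

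$$f(t)\ge\frac c{h(y)}\Big(x\ln(px)+yx\ln(pyx)+x\,h(y)\Big)=\frac{c\,t\ln(pt)}{h(y)}.\qquad∎$$

Let $F$ be the reward of a lone player, and give all players cost coefficient $c\in(0,1)$. By the subgraph constraint, every player of effort $x$ without recruits receives $F(x)$. Let $J(x,x')$ be the reward of a player of effort $x$ whose only successor has effort $x'$. We claim that

$$J(x,yx)\ge F(x)+cx\qquad\text{if }y>(1-\alpha)/\alpha\text{ or }y=1 .$$

If $y>(1-\alpha)/\alpha$, the seed of the two-player path $(x,yx)$ holds less than a fraction $\alpha$ of the effort. He therefore spreads in some equilibrium, which gives the claim.

For $y=1$, suppose the claim fails, and take a path of $n>1/\alpha$ players of effort $x$. The next-to-last player strictly prefers silence. His predecessor would then gain exactly one successor by spreading, so he too strictly prefers silence. Continuing backwards, the seed is silent in every equilibrium. This contradicts the assumption.

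False-name-proofness gives $F((1+y)x)\ge J(x,yx)+F(yx)$. So $F$ satisfies (3) for these $y$. Apply Lemma 3 at $t=H$, use $F(H)\le BH$, and let $c\to1$. Taking $y=1$ if $\alpha\le\frac12$, and $y\downarrow(1-\alpha)/\alpha$ otherwise, proves the stated bound.

The choice $y=1$ is valid for every $\alpha>0$, and gives

$$B\ge\frac{\ln(H/2)}{2\ln2}=\tfrac12\log_2H-\tfrac12.$$

Conversely, $(1+\ln2H)/h(1)<\frac12\log_2H+\frac54$. By continuity of $h$, the budget in Theorem 3 is below this value for some $\alpha>0$. ∎

### Proof of Theorem 5

For the lower bounds, fix a false-name-proof mechanism with budget $B$ and a local ex post equilibrium that achieves $\alpha$. Give every player cost coefficient $c\in(0,1)$; at the end of each argument we let $c\to1$. For a possibly empty sequence $w$ of efforts, let $F(w;x)$ be the reward of the last player in the path record $(w,x)$.

**(a) Upper bound.** In a forest, a player's reward under (2) depends only on the actions taken in his subtree. Backward induction, with ties broken toward silence, therefore defines an $\infty$-local ex post equilibrium. Apply Theorem 3.

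**(a) Lower bound.** Fix $y>(1-\alpha)/\alpha$, and $x$ with $x,yx\ge1$ and $(1+y)x\le H$. Consider the view of a player of effort $x$ who has predecessors $w$ and a single successor, of effort $yx$.

The rule must prescribe spreading at this view. Otherwise, attach $n$ copies of the pair $(x,yx)$ to the end of the path $w$, or use $n$ separate copies if $w$ is empty. All $n$ players of effort $x$ have this view. The fraction collected is then at most

$$\frac{t(w)+nx}{t(w)+n(1+y)x},$$

which tends to $1/(1+y)<\alpha$.

Now take the path network $(w,x,yx)$, and the subgame in which everyone in $w$ has spread. The player of effort $x$ has the same view, so spreading is optimal for him. His reward in the record $(w,x,yx)$ is thus at least $F(w;x)+cx$. The last player of the record $(w,(1+y)x)$ can forge this record. Hence

$$F(w;(1+y)x)\ge F(w;x)+F((w,x);yx)+cx .$$

The function $f(x)=\inf_wF(w;x)$ therefore satisfies (3). Also $f(H)\le F(\varnothing;H)\le BH$. Apply Lemma 3 and let $y\downarrow(1-\alpha)/\alpha$, so that $p\to m$.

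**(b) Upper bound.** Let $q(x)=x^2/(2\alpha r)$ for $x\le H+r$, continued along its tangent. Use (2) with $g=g_\alpha+q$. Lemma 1 gives false-name-proofness and the stated budget. Lemma 2 applies because $\Delta_g=\Delta_{g_\alpha}+\Delta_q$ and $\Delta_q\ge0$.

It remains to show that the backward-induction rule from (a) is now $r$-local. If the $r$-view of $v$ contains no player at distance $r$, it shows his whole subtree and so determines his action.

Otherwise his successors in the network have total effort at least $r$. Apply Lemma 2 just after he spreads, with $A$ the set of his recruits. In a forest, $X(A)$ is the set of all his successors, so spreading brings in effort $D\ge\alpha r$. His reward rises by at least

$$\Delta_q(t_v,\alpha r)=t_v>c_vt_v.$$

He therefore spreads, whatever lies beyond his view.

**(b) Lower bound.** An $r$-local rule is also $\infty$-local, so $B_r\ge B_\infty$. For the other bound we may assume $r<H/2$.

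Consider a seed of effort $x\le H-r$ followed by a path of $r$ unit players. His view is the same as on every longer path of unit players, so he must spread. On the short path, $k$ unit players then join, for some $1\le k\le r$. A lone player of effort $x+k$ can forge this record, so

$$F(\varnothing;x+k)\ge F(\varnothing;x)+cx.$$

Start at $x=H/2$ and repeat until the effort exceeds $H-r$. This takes at least $H/(2r)-1$ steps, and each adds at least $cH/2$ to the reward. The final reward is at most $BH$. Hence $B\ge c\,(H/(4r)-\frac12)$.

**(c) Lower bound.** A player who sees exactly one direct successor must spread, since an arbitrarily long path may lie beyond it. On the path $(w,x,1)$, his incentive constraint and false-name-proofness give

$$F(w;x+1)\ge F(w;x)+cx\qquad(x=1,\dots,H-1).$$

So $F(w;H)\ge cH(H-1)/2$ for every $w$.

On a path of $n$ players of effort $H$, the first $n-1$ all spread. Each receives at least his reward from silence plus $cH$, which is at least $cH(H+1)/2$. Thus $BnH\ge(n-1)\,cH(H+1)/2$. Let $n\to\infty$.

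**(c) Upper bound.** Pay

$$\pi_d(v)=\tfrac12t_v(t_v-1)+t_v\cdot\mathbf 1[v\text{ has a recruit}] .$$

This is at most $t_v(H+1)/2$. Spreading exactly when one has a direct successor is a 1-local ex post equilibrium, and it collects everything.

Consider an attack at $v$ with $s=t(R)$, so that $1\le s\le t_v$. The replicas' quadratic terms sum to

$$\tfrac12s(s-1)-\sum_{\{u,u'\}}t_ut_{u'},$$

where the sum is over pairs of distinct replicas. If $v$ has a recruit, the replicas' bonuses total at most $s\le t_v$, so the attack does not pay.

If $v$ has no recruit, each replica $u$ that earns a bonus sponsors some replica $u'$, and $t_u\le t_ut_{u'}$. These pairs are distinct, so the subtracted sum covers all the bonuses. The replicas receive at most $\frac12s(s-1)\le\pi_d(v)$. ∎
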